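# The Limits of the Alignment Rule for Simplistic Worldviews

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a binary persuasion game, Senkov and Kerman (2024) show that a receiver gains from treating the two dimensions of the state as independent when this makes him underestimate his alignment with the sender. We study the same game with $n$ actions, resolving the sender's indifferences in the receiver's favor. The alignment rule fails in both directions for every $n\ge3$, and we determine its worst-case errors to leading order. When the rule predicts a loss, naivete can multiply the receiver's payoff by $n/16+O(1)$. When it predicts a gain, naivete can divide his payoff by $n^2/4+O(n)$. We prove matching upper bounds, and we show that no other fixed linear index of his misperception improves either constant.

**Keywords:** Bayesian persuasion; correlation neglect; receiver welfare; worst-case bounds

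**JEL Classification:** D82, D83, D91

## 1 Introduction

A mistaken belief can help a decision maker who takes advice, because it changes what the adviser must do to be convincing. Senkov and Kerman (2024) give a clean instance. A sender (she) and a receiver (he) each want a binary action to match a different dimension of the state. A *naive* receiver knows both marginal distributions but believes the dimensions to be independent. He weakly gains from this *simplistic worldview* if he underestimates the probability that both players want the same action, and he weakly loses if he overestimates it. We call this the *alignment rule*.

How much of the rule survives when there are more than two options? Even if it is no longer exact, one might hope that its errors are small, or that a better measure of alignment would repair it.

In this paper, we keep the payoffs and the behavioral assumption, and let the action and each dimension take $n$ values. Among her optimal signals, the sender selects one that is best for the receiver. Let $U$ and $\hat U$ be the true expected payoffs of a rational and a naive receiver. We obtain the following suprema over priors, for $n\ge4$.

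| | Alignment overestimated (rule predicts $\hat U\le U$) | Alignment underestimated (rule predicts $\hat U\ge U$) |
|---|---|---|
| $\sup \hat U/U$ | $n/16+O(1)$ | $n/16+O(1)$ |
| $\sup U/\hat U$ | $\infty$ | $n^2/4+O(n)$ |

The top-left and bottom-right entries measure the errors of the rule. Both equal $1$ when $n=2$. The main technical step is the upper bound in the first row, which rests on a sharp inequality for nonnegative matrices.

### 1.1 Illustrative example

We adapt the consulting example of Senkov and Kerman. A company must choose one of three sites. It wants the most profitable site $\rho$, while its consultant wants the most sustainable site $\sigma$. Consider the following distributions, with rows indexed by $\sigma$, columns indexed by $\rho$, and entries in units of $1/120$:

$$
\mu^+=\begin{pmatrix}8&10&2\\12&5&3\\52&21&7\end{pmatrix},\qquad
\mu^-=\begin{pmatrix}16&2&2\\12&7&1\\44&27&9\end{pmatrix},\qquad
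\hat\mu=\begin{pmatrix}12&6&2\\12&6&2\\48&24&8\end{pmatrix}.
$$

The priors $\mu^+$ and $\mu^-$ have the same marginals, whose product is $\hat\mu$. A naive company overestimates *every* aligned state under $\mu^+$ and underestimates every aligned state under $\mu^-$.

The consultant usually prefers site 3, which is the most profitable site with mass only 12. To keep recommendation 3 credible, she can send it on a perceived mass of at most 12 in each of the states $(3,1)$ and $(3,2)$. She therefore misleads a rational company on a total mass of 24 in these states.

Facing a naive company, she sends recommendation 3 with probabilities $1/4$ and $1/2$ in the two states. The true mass on which it is misled there is then $23.5$ under $\mu^+$ and $24.5$ under $\mu^-$. The company's payoffs, in the same units, are as follows.

| True prior | Rational | Naive | Prediction of the rule |
|---|---|---|---|
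| $\mu^+$ | 74 | 74.5 | naivete hurts |
| $\mu^-$ | 82 | 81.5 | naivete helps |

Both predictions are wrong. The outcome depends on how the company's error is distributed among the misaligned states, which the rule does not record.

### 1.2 Related literature

The closest work is Senkov and Kerman (2024), who build on Kamenica and Gentzkow (2011). The binary model, the alignment rule, and the use of constant total welfare to compare payoffs are theirs. Our results also relate to two broader strands.

The first concerns mistaken receivers. Alonso and Câmara (2016) and Galperti (2019) characterize persuasion under heterogeneous priors, and de Clippel and Zhang (2022) treat non-Bayesian updating. Levy, Moreno de Barreda, and Razin (2022) show that neglecting the correlation among many messages exposes a receiver to almost complete manipulation. Levy and Razin (2015) show that correlation neglect can improve information aggregation among voters. Here the neglected correlation is between dimensions of the state, and we bound its effect on the receiver uniformly over priors.

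The second strand concerns worst-case bounds. Eliaz, Spiegler, and Weiss (2021) ask how large a spurious correlation a misspecified model can generate. Yachbes and Tardos (2026) bound the ratio of a receiver's payoff under persuasion to his uninformed payoff, in a common-prior game of guessing bits. They select among optimal signals as we do, and they also bound the receiver's payoff by constructing a good signal for the sender. Our comparison is between two receivers who hold different beliefs. Finally, our matrix inequality starts from a weighted version of the necessary condition of Gale (1957) and Ryser (1957) on row and column sums.

## 2 Preliminaries

### 2.1 The model

Let $N=\{1,\dots,n\}$ with $n\ge2$. The state $(\sigma,\rho)\in N\times N$ has distribution $\mu=(\mu_{ab})$, with marginals $p_a=\sum_b\mu_{ab}$ and $q_b=\sum_a\mu_{ab}$. We write $q_{\max}=\max_bq_b$ and $z^+=\max\{z,0\}$.

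The receiver chooses an action in $N$. He earns $1$ if it equals $\rho$, and the sender earns $1$ if it equals $\sigma$. All other payoffs are $0$.

The receiver holds a belief $\nu$. If he is *rational*, then $\nu=\mu$. If he is *naive*, then $\nu=\hat\mu$, where $\hat\mu_{ab}=p_aq_b$. The sender knows $\mu$ and $\nu$ and commits to a signal. As usual, it suffices to consider signals $\pi(m\mid a,b)$ that recommend an action $m$ and are *obedient*:

$$
\sum_a\nu_{am}\,\pi(m\mid a,m)\ \ge\ \sum_a\nu_{ab}\,\pi(m\mid a,b)\qquad\text{for all }m,b\in N.
$$

All expected payoffs are evaluated under $\mu$. The sender maximizes her payoff and, among her optimal signals, selects one that is best for the receiver. We denote the resulting payoffs of the sender and the receiver by $V,U$ when he is rational and by $\hat V,\hat U$ when he is naive. The selection can matter for $U$ and $\hat U$, but not for $V$ and $\hat V$.

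The probability of alignment and the naive receiver's error about it are

$$
\alpha=\sum_a\mu_{aa},\qquad c=\sum_a(\hat\mu_{aa}-\mu_{aa}).
$$

For $n=2$, our $c$ is twice the parameter $c$ of Senkov and Kerman.

### 2.2 Benchmark

We first record which parts of the binary analysis carry over. Call a signal *simple* if it recommends the common value in each aligned state and, in each state $(a,b)$ with $a\ne b$, recommends $a$ with some probability $x_{ab}$ and $b$ otherwise.

**Lemma 1.** *A simple signal is obedient under $\nu\in\{\mu,\hat\mu\}$ if and only if*

$$
\nu_{ab}x_{ab}+\sum_{e\ne a}\nu_{ea}x_{ea}\le q_a\qquad\text{for all }a\ne b.\tag{1}
$$

*Let $M$ and $\hat M$ be the maxima of $\sum_{a\ne b}\mu_{ab}x_{ab}$ over $x_{ab}\in[0,1]$ subject to (1), for $\nu=\mu$ and $\nu=\hat\mu$ respectively. Then*

$$
V=\alpha+M,\qquad U=1-M,\qquad \hat V=\alpha+\hat M,\qquad \hat U=1-\hat M.
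$$

*All four payoffs are continuous in $\mu$, and $U\ge q_{\max}$.*

Total welfare is thus $1+\alpha$ for either type of receiver, as in the binary game. The proof also shows that our selection can be replaced by a small degree of altruism. If the sender adds to her objective any weight in $(0,1)$ on the receiver's payoff, every optimal signal gives the payoffs in Lemma 1.

**Proposition 1.**

*(i) If $\hat\mu_{ab}\ge\mu_{ab}$ for all $a\ne b$, then $\hat U\ge U$ and $\hat V\le V$. If $\hat\mu_{ab}\le\mu_{ab}$ for all $a\ne b$, the reverse inequalities hold.*

*(ii) For every $n\ge3$, there is a prior with $c>0$, $\hat U>U$ and $\hat V<V$, and a prior with $c<0$, $\hat U<U$ and $\hat V>V$.*

Part (i) explains the binary result. When $n=2$, both misaligned states are misperceived by exactly $-c/2$, so one of its two hypotheses always holds. With three values, the errors can have different signs. Note that the failure of the rule for the sender in part (ii) does not depend on the selection among her optimal signals.

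## 3 Largest gain when the receiver is naive

We now ask how much a simplistic worldview can help, and whether the sign of $c$ limits the answer.

**Proposition 2.**

*(i) For every $n\ge2$ and every prior,*

$$
\hat U\ \le\ 3U+\frac{n}{16}\,q_{\max}\ \le\ \Big(\frac n{16}+3\Big)U.
$$

*(ii) For every $n\ge4$ and each of the signs $c>0$ and $c<0$, there is a full-support prior with that sign and $\hat U>\frac{n-4}{16}\,U$.*

In the construction for part (ii), the sender always prefers action 1 or action 2, and each is rarely right for the receiver. Given $\sigma=2$, his best action is spread evenly over a large set $H$. Given $\sigma=1$, it is spread evenly over a set twice as large that contains $H$. A rational receiver can then be persuaded almost always, and he earns about $4/(3n)$.

A naive receiver believes that $H$ is more likely given $\sigma=1$ than it really is. To keep recommendation 1 credible, the sender must give him his best action about a quarter of the time when $\sigma=1$ and $\rho\in H$. These states have probability close to $1/3$, so they alone earn him about $1/12$. The sign of $c$ is decided by two rare states and plays no role in this argument.

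For part (i), we convert the signal used against a rational receiver into one that a naive receiver obeys. The following inequality controls the cost of the conversion.

**Lemma 2.** *Let $y$ be a nonnegative $n\times n$ matrix whose entries sum to one. Let $r_a$ be its row sums, $q_b$ its column sums, and $t_a$ its row maxima. Then*

$$
\sum_{a,b:\ r_aq_b>0}t_a\Big(1-\frac{t_a}{r_aq_b}\Big)^+\ \le\ \frac n{16}\,q_{\max}.
$$

A term is positive when the product of the marginals exceeds every true entry in its row. The constant is exact: equality holds for $y=\frac13\begin{pmatrix}1&1\\1&0\end{pmatrix}$. The priors in part (ii) are essentially this matrix with each column split into many equal parts.

## 4 Welfare losses from a simplistic worldview

Underestimating alignment does give the receiver some protection, but only a payoff of order $1/n^2$.

**Proposition 3.**

*(i) For every $n\ge2$ and every prior with $c\le0$, we have $\hat U\ge4/(n+18)^2$. In particular, $U\le\frac{(n+18)^2}{4}\,\hat U$.*

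*(ii) For every $n\ge4$, there is a full-support prior with $c<0$ and $U>\frac{(n-3)^2}{4}\,\hat U$. Among full-support priors with $c>0$, the ratio $U/\hat U$ is unbounded.*

In the construction, each action that the sender favors almost always comes with one particular, different best action for the receiver. A rational receiver sees through such a recommendation, so he chooses correctly with probability close to one. A naive receiver underestimates each of these states by a factor of about $n/2$ and follows the sender everywhere. A little mass on the aligned states then makes $c$ negative while leaving him a payoff of about $4/n^2$. Guessing at random would earn him $1/n$.

The index $c$ weights all aligned states equally, so it is natural to try other weights. For a real $n\times n$ matrix $W$ that does not depend on the prior, let

$$
c_W(\mu)=\sum_{a,b}W_{ab}(\hat\mu_{ab}-\mu_{ab}).
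$$

**Proposition 4.** *Let $n\ge4$ and suppose that $c_W$ is not identically zero. Then there is a full-support prior with $c_W>0$ and $\hat U>\frac{n-4}{16}U$, and a full-support prior with $c_W<0$ and $U>\frac{(n-3)^2}{4}\hat U$.*

Together with Propositions 2(i) and 3(i), this shows that the index of Senkov and Kerman has, to leading order, the smallest worst-case errors of all fixed linear indices.

## 5 Conclusion

In the matching game, the alignment rule holds for all priors exactly when there are two actions. Under the selection that preserves constant total welfare, its worst-case errors grow like $n/16$ and $n^2/4$, and no fixed reweighting of the states reduces these constants. What does extend to every $n$ is the state-by-state comparison in Proposition 1(i).

Our bounds do not determine the lower-order terms, and hence do not give the exact worst cases for small $n$. Proposition 4 also leaves open what can be achieved with weights that depend on the marginals.

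## Appendix A Proofs

**Proof of Lemma 1.** Given an obedient signal $\pi$, consider the simple signal with $x_{ab}=\pi(a\mid a,b)$. In every state, this change only moves probability toward the recommendation $m=\rho$. It therefore preserves obedience and weakly raises the receiver's payoff. The probability of recommending $\sigma$ does not fall in any state, so it also weakly raises the sender's payoff. Hence we may restrict attention to simple signals.

Under a simple signal, the perceived probability of $\{m=a,\rho=b\}$ is $\nu_{ab}x_{ab}$ for $b\ne a$. That of $\{m=a,\rho=a\}$ is $q_a-\sum_{e\ne a}\nu_{ea}x_{ea}$. This gives (1). The sender earns $\alpha+\sum_{a\ne b}\mu_{ab}x_{ab}$ and the receiver earns $1-\sum_{a\ne b}\mu_{ab}x_{ab}$, which gives the four formulas. Summing the rational obedience constraints over $m$ yields $U\ge q_b$ for every $b$.

The values $M$ and $\hat M$ are upper semicontinuous because $x$ ranges over a compact set and (1) is a closed condition on $(\mu,x)$. For lower semicontinuity, take an optimal $x$ and set $x_{ab}=0$ wherever $\nu_{ab}=0$. This costs nothing, since $\mu_{ab}=0$ there. Fix $\varepsilon\in(0,1)$. At every sufficiently close prior $\mu'$, the left side of (1) evaluated at $(1-\varepsilon)x$ is at most $(1+\varepsilon)(1-\varepsilon)q_a\le q'_a$. Thus $(1-\varepsilon)x$ is feasible near $\mu$, and continuity follows. ∎

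**Proof of Proposition 1.** The two programs in Lemma 1 have the same objective, and the left side of (1) is nondecreasing in the off-diagonal entries of $\nu$. This proves (i).

For (ii), take $\mu=\mu^\pm$ from Section 1.1, adding values of probability zero if $n>3$. We work in units of $1/120$, so that $c=\pm6$. Let $z=\nu_{13}x_{13}+\nu_{23}x_{23}$. Constraint (1) gives $\nu_{3b}x_{3b}\le12-z$ for $b=1,2$.

For the rational receiver, the objective is therefore at most $\mu_{12}+\mu_{21}+2(12-z)+z$. For the naive receiver, it is at most

$$
\mu_{12}+\mu_{21}+\lambda(12-z)+\tfrac32z,\qquad \lambda=\frac{\mu_{31}}{48}+\frac{\mu_{32}}{24}.
$$

Here $\lambda=47/24$ under $\mu^+$ and $\lambda=49/24$ under $\mu^-$. Both bounds are largest at $z=0$. They are attained by $x_{12}=x_{21}=1$, $x_{13}=x_{23}=0$ and $x_{3b}=12/\nu_{3b}$, which satisfies (1) because $\nu_{12}+\nu_{21}+12\le36$.

Hence $(M,\hat M)=(46,45.5)$ under $\mu^+$ and $(M,\hat M)=(38,38.5)$ under $\mu^-$. Lemma 1 completes the proof. ∎

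**Proof of Lemma 2.** Delete zero rows and columns, and order the columns so that $q_1\ge q_2\ge\cdots$. Define

$$
d_a=\frac{r_a}{t_a}\le n,\qquad F(d)=\sum_b\Big(1-\frac1{dq_b}\Big)^+,\qquad j(d)=\#\{b:dq_b>1\}.
$$

We must bound $I=\sum_at_aF(d_a)$. Let $\mathcal D=\{d_a:F(d_a)>0\}$. We may assume that $\mathcal D$ is nonempty, and we let $d_*=\min\mathcal D$. Since $\sum_bq_b=1$, every $d\in\mathcal D$ satisfies $1\le j(d)<d$.

For integers $i\ge0$, let $R(i)=\sum_{b>i}q_b$, and extend $R$ by linear interpolation. The function $R$ is convex. Row $a$ has mass at most $it_a$ in the first $i$ columns, so

$$
\sum_at_a(d_a-i)^+\le R(i)
$$

for integers $i$. The left side is convex in $i$, so the inequality holds for all real $i\ge0$. Consequently,

$$
I\le K(i)R(i)\quad\text{for }0\le i<d_*,\qquad\text{where }K(i)=\max_{d\in\mathcal D}\frac{F(d)}{d-i}.\tag{2}
$$

*Step 1: choosing $i$.* Consider the set of $i\in[0,d_*)$ at which some maximizer in (2) has $j(d)\ge i$, and the set at which some maximizer has $j(d)\le i$. Both sets are relatively closed, and they cover the interval. The first contains $0$. The second contains all $i$ close to $d_*$, where the only maximizer is $d_*$. By connectedness, the sets intersect. Fix $i$ in the intersection, and denote by $d_1,d_2$ two maximizers, possibly equal, with

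$$
j_1:=j(d_1)\ \le\ i\ \le\ j_2:=j(d_2).
$$

*Step 2: a bound for a single $d$.* Let $d\in\mathcal D$ and $j=j(d)$. Let $h$ be the mean of $q_1,\dots,q_j$ and let $z=R(j)/(d-j)$, so that $1=hj+z(d-j)$. By Jensen's inequality,

$$
F(d)\le j\Big(1-\frac1{dh}\Big)=j\Big(1-\frac jd\Big)\Big(1-\frac zh\Big).
$$

Therefore

$$
\frac{F(d)R(j)}{d-j}\le dh\cdot\frac jd\Big(1-\frac jd\Big)\cdot\frac zh\Big(1-\frac zh\Big)\le\frac{nq_1}{16}.\tag{3}
$$

This proves the lemma if $i=j_1$ or $i=j_2$. From now on, assume $j_1<i<j_2$, which implies $d_1<d_2$.

*Step 3: reduction to two rows.* Now let $h$ be the mean of $q_1,\dots,q_{j_1}$, and let $g$ be the mean of $q_{j_1+1},\dots,q_{j_2}$. The affine function $\ell$ that agrees with $R$ at $j_1$ and $j_2$ has slope $-g$. Hence there is a real number $s$ such that

$$
\ell(\xi)=g\big[(1-s)(d_1-\xi)+s(d_2-\xi)\big].
$$

Convexity gives $R(i)\le\ell(i)$. Since $d_1$ and $d_2$ are both maximizers in (2),

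$$
I\le K(i)\ell(i)=g\big[(1-s)F(d_1)+sF(d_2)\big].\tag{4}
$$

If $s\le0$, then $\ell(\xi)/(d_1-\xi)$ is nonincreasing for $\xi<d_1$. Thus $K(i)\ell(i)\le F(d_1)R(j_1)/(d_1-j_1)$, and (3) applies.

If $s\ge1$, then $\ell(\xi)/(d_2-\xi)$ is nondecreasing for $\xi<d_2$. Thus $K(i)\ell(i)\le F(d_2)R(j_2)/(d_2-j_2)$, and (3) applies again.

*Step 4: the case $0<s<1$.* Set

$$
X=\frac gh,\quad Y=\frac{d_1}{d_2},\quad \tau=\frac{j_1}{d_1},\quad \kappa=\frac1{hd_2},\quad \theta=s(1-Y),\quad w=(1-\tau)Y+\theta.
$$

Then $X,Y,\tau\in(0,1]$. Dividing $\ell(j_1)=1-hj_1$ by $hd_2$ gives

$$
\kappa=\tau Y+Xw.\tag{5}
$$

The inequality $\ell(j_2)\ge0$ gives $(j_2-j_1)/d_2\le w$. The definitions of $j_1$ and $j_2$ give $d_1h>1$ and $d_2g>1$, that is, $\kappa<Y$ and $\kappa<X$. Put $\beta=Y-\kappa>0$. Jensen's inequality on each block of columns yields

$$
\frac{F(d_1)}{d_2}\le\tau\beta,\qquad \frac{F(d_2)}{d_2}\le\tau Y(1-\kappa)+w\Big(1-\frac\kappa X\Big).
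$$

Let $J=I/(hd_2)$. Since $hd_2\le nq_1$, it suffices to show that $J\le1/16$. By (4),

$$
J\le(1-s)X\tau\beta+s\tau YX(1-\kappa)+sw(X-\kappa).\tag{6}
$$

Equation (5) implies the three identities

$$
\begin{aligned}
\beta&=(1-\tau)Y(1-X)-X\theta,\\
X-\kappa&=(1-s)X(1-Y)-\tau Y(1-X),\\
X(1-\kappa)-(1-X)w&=(1-s)X(1-Y)-(1-X)^2w.
\end{aligned}
$$

By the second and third, the last two terms of (6) sum to

$$
(1-s)X\theta(\tau Y+w)-s\tau Y(1-X)^2w.
$$

We drop the nonpositive term and use $\tau Y+w=Y+\theta$ to obtain

$$
J\le(1-s)\big[\tau X\beta+X\theta(Y+\theta)\big].\tag{7}
$$

**Case (a): $\theta\ge\tau X$.** Since $\beta>0$, inequality (7) and the formula for $\beta$ give

$$
\begin{aligned}
J&\le(1-s)\theta\big[\beta+X(Y+\theta)\big]\\
&=(1-s)\theta Y\big[(1-\tau)(1-X)+X\big]\le s(1-s)Y(1-Y)\le\tfrac1{16}.
\end{aligned}
$$

**Case (b): $\theta<\tau X$.** Substituting the formula for $\beta$ into (7) gives

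$$
\begin{aligned}
J&\le(1-s)X\big[\tau(1-\tau)Y(1-X)+\theta Y+\theta(\theta-\tau X)\big]\\
&\le(1-s)Y\cdot X\Big(\theta+\frac14-\frac X4\Big)\le(1-s)Y\Big(\theta+\frac14\Big)^2.
\end{aligned}
$$

Let $\zeta=\sqrt{(1-s)Y}$. By the Cauchy–Schwarz inequality, $\zeta+\sqrt\theta\le1$. Hence

$$
\sqrt J\le\zeta\Big((1-\zeta)^2+\frac14\Big)=\frac14-(1-\zeta)\Big(\zeta-\frac12\Big)^2\le\frac14.
$$

Thus $J\le1/16$ in both cases. ∎

**Proof of Proposition 2.** We begin with part (i). Let $x$ be optimal against the rational receiver, and let $y$ be the resulting joint distribution of the recommendation and $\rho$. Thus $y_{ab}=\mu_{ab}x_{ab}$ for $a\ne b$, and the column sums of $y$ are the $q_b$. By obedience, the maximum of row $a$ is $t_a=y_{aa}$, so $\sum_at_a=U$. Let $r_a$ be the row sums.

For $a\ne b$, define

$$
\hat x_{ab}=\Big(1-\frac{t_b}{q_b}\Big)\min\Big\{1,\frac{t_a}{p_aq_b}\Big\}\quad\text{if }y_{ab}>0,
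$$

and $\hat x_{ab}=0$ otherwise. Then $\hat\mu_{ab}\hat x_{ab}\le t_a$ and $\sum_{e\ne a}\hat\mu_{ea}\hat x_{ea}\le q_a-t_a$. Hence $\hat x$ satisfies (1) for the naive receiver. Since $\mu_{ab}\ge y_{ab}$ for $a\ne b$,

$$
\hat U-U=M-\hat M\le\sum_{a\ne b}y_{ab}(1-\hat x_{ab}).
$$

The minimum in the definition of $\hat x_{ab}$ is at least $\min\{1,r_a/p_a\}\cdot\min\{1,t_a/(r_aq_b)\}$. Therefore, whenever $y_{ab}>0$,

$$
1-\hat x_{ab}\le\frac{t_b}{q_b}+\Big(1-\frac{r_a}{p_a}\Big)^++\Big(1-\frac{t_a}{r_aq_b}\Big)^+.
$$

Multiply by $y_{ab}$ and sum over $a\ne b$. The first term contributes at most $\sum_bt_b=U$. Since $\sum_{b\ne a}y_{ab}\le\min\{p_a,r_a\}$, the second contributes at most

$$
\sum_a(p_a-r_a)^+\le\sum_a\Big(p_a-\sum_{b\ne a}y_{ab}\Big)=1-M=U.
$$

Since $y_{ab}\le t_a$, the third contributes at most $nq_{\max}/16$ by Lemma 2. This proves the first inequality in (i). The second follows from $q_{\max}\le U$.

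We now prove part (ii). Let $k=\lfloor n/2\rfloor-1$ and $D=3k+2$. Choose disjoint sets $H,L\subseteq N\setminus\{1,2\}$ of size $k$. Put mass $1/D$ on each of the following states:

- $(1,b)$ for $b\in H\cup L$;
- $(2,b)$ for $b\in H$;
- either the pair $(1,1),(2,2)$ or the pair $(1,2),(2,1)$.

In both versions, $p_1=(2k+1)/D$, $p_2=(k+1)/D$, $q_1=q_2=1/D$, and $q_b=2/D$ for $b\in H$. Thus $\sum_ap_aq_a=1/D$. It follows that $c=-1/D$ in the first version and $c=1/D$ in the second.

For the rational receiver, setting $x_{ab}=1$ when $b\in H\cup L$ and $x_{ab}=0$ otherwise satisfies (1). Hence $U\le2/D$.

For the naive receiver, (1) forces $x_{1b}\le q_1/(p_1q_b)=(3k+2)/(4k+2)$ for every $b\in H$. Counting only his payoff in these states gives

$$
\hat U\ge\frac kD\cdot\frac k{4k+2},\qquad\text{so}\qquad\frac{\hat U}U\ge\frac{k^2}{8k+4}>\frac{2k-1}{16}\ge\frac{n-4}{16}.
$$

By continuity, the strict inequalities persist at nearby full-support priors. ∎

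**Proof of Proposition 3.** For part (i), let $x$ be optimal against the naive receiver and fix any $\varepsilon>\hat U$. Since $c\le0$ and $\hat M\le1-\alpha$,

$$
\sum_ap_aq_a\le\alpha\le\hat U<\varepsilon.\tag{8}
$$

Let $Z=\{a:q_a\le3\varepsilon\}$. We claim that, whenever $a\ne b$ and $\mu_{ab}>0$,

$$
x_{ab}\le\mathbf 1_{b\in Z}+\frac13\Big(\frac{q_a}\varepsilon+\frac{\sqrt\varepsilon}{p_a}\mathbf 1_{a\in Z}+\frac{\sqrt\varepsilon}{q_b}\mathbf 1_{b\notin Z}\Big).\tag{9}
$$

If $b\in Z$ or $a\notin Z$, the right side is at least one. Otherwise, (1) gives $x_{ab}\le x_{ab}^{1/3}\le(q_a/(p_aq_b))^{1/3}$, and (9) follows from the inequality of arithmetic and geometric means.

Multiply (9) by $\mu_{ab}$ and sum. Using (8), we obtain

$$
1-\varepsilon\le\hat M\le3n\varepsilon+\frac13+\frac{\sqrt\varepsilon}3\big(|Z|+(n-|Z|)\big).
$$

Hence $2\le n\sqrt\varepsilon+(9n+3)\varepsilon$. If $\varepsilon<4/(n+18)^2$, the right side would be less than $\frac{2n}{n+18}+\frac{36}{n+18}=2$. Thus $\varepsilon\ge4/(n+18)^2$. Letting $\varepsilon\downarrow\hat U$ and using $U\le1$ proves (i).

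For part (ii), let $k=\lfloor n/2\rfloor\ge2$. Choose distinct values $a_1,\dots,a_k,b_1,\dots,b_k$, with indices taken modulo $k$. For $0<\delta<1/k^2$, set

$$
\mu_{a_ib_i}=\frac{k-1}{k^2},\qquad\mu_{a_ia_{i+1}}=\frac1{k^2}-\delta,\qquad\mu_{a_ia_i}=\delta,
$$

and give all other states mass zero. Then $p_{a_i}=1/k$, $q_{a_i}=1/k^2$, $q_{b_i}=(k-1)/k^2$, and $c=1/k^2-k\delta$.

For the rational receiver, summing (1) over the pairs $(a_i,b_i)$ gives $M\le1/k$. Hence $U\ge1-1/k$.

For the naive receiver, set $x=1$ at the states $(a_i,b_i)$ and $(a_i,a_{i+1})$, and $x=0$ elsewhere. For $a=a_i$, the left side of (1) is at most $(k-1)/k^3+1/k^3=q_{a_i}$. For $a=b_i$, it equals $q_{b_i}/k$. This signal is therefore obedient. It always induces the sender's preferred action, so it is optimal and $\hat U=\alpha=k\delta$. Consequently,

$$
\frac U{\hat U}\ge\frac{k-1}{k^2\delta}.
$$

For $\delta$ slightly above $1/k^3$, we have $c<0$, and this bound is arbitrarily close to $k(k-1)>(n-3)^2/4$. As $\delta\downarrow0$, we have $c>0$, and the bound diverges. Continuity again gives full-support priors. ∎

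**Proof of Proposition 4.** Applying the same permutation of $N$ to both dimensions leaves $U$ and $\hat U$ unchanged. The entries of $\hat\mu-\mu$ sum to zero. Hence the average of $c_W$ over all such relabelings of $\mu$ is $\gamma\,c(\mu)$, where $\gamma$ is the mean diagonal entry of $W$ minus its mean off-diagonal entry.

Proposition 2(ii) allows either sign of $c$. By continuity, there is therefore a nonempty relatively open set of full-support priors with $\gamma c\ge0$ and $\hat U>\frac{n-4}{16}U$. Since $c_W$ is a polynomial that is not identically zero on the simplex, this set contains a prior with $c_W\ne0$. The values of $c_W$ at its relabelings have a nonnegative average and are not all zero, so one of them is positive. This proves the first claim.

Proposition 3(ii) also allows either sign of $c$. It gives a nonempty relatively open set of full-support priors with $\gamma c\le0$ and $U>\frac{(n-3)^2}{4}\hat U$. The same argument yields a relabeling with $c_W<0$. ∎
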